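# Positive cubature on the hyper-sphere with random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Needlets on the sphere $\mathbb S^d$ are built on cubature formulas with nonnegative weights. We ask how many independent random points it takes to carry such a formula, exact on the $D$-dimensional space of spherical polynomials of degree at most $N$. For uniform points, the expected number lies between $\frac14D(1+24^{-d}\log D)$ and $CD(1+e^{-cd}\log D)$ for all $d$ and $N$, with absolute constants $c,C>0$. Hence $O(D)$ points suffice up to degrees that are doubly exponential in $d$, and the weights can be taken nearly equal. For fixed $d$ and a continuous positive design density, we prove a sharp threshold at a constant times $N^d\log N$. The constant is given by an extremal problem for band-limited functions. It is explicit on the circle and is located within a factor $1.6$ on $\mathbb S^2$. We deduce an oracle inequality for needlet thresholding in Gaussian regression.

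**Keywords:** Random design, positive cubature, needlets, Marcinkiewicz–Zygmund inequality, sharp threshold, stochastic thresholding.

**Mathematics Subject Classification:** 65D32, 41A55, 60D05, 62G08.

## 1 Introduction

Spherical data are seldom recorded on a grid chosen by the statistician. The needlets of Narcowich et al. (2006), on the other hand, rest on a set of nodes and nonnegative weights that integrates polynomials exactly. Monnier (2011) studies needlet regression from $n$ uniform random points and replaces integrals by plain averages. His expansion stops at the level $J$ given by $2^{Jd}=n/(C_0\log n)$. He finds the sufficient values of $C_0$ unrealistically large, notices that his conditions weaken as $d$ grows, and leaves non-uniform designs open. These observations suggest a question about the design itself. Up to which degree can a random sample serve as a positive cubature formula, and does a high dimension really help?

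Mhaskar et al. (2001) showed that any point set with mesh norm below $c(d)/N$ carries a positive formula of degree $N$. For uniform random points, $C(d)N^d\log N$ points therefore suffice; see also Le Gia and Mhaskar (2008) and Filbir et al. (2024). The general theory of $\mathbb L^1$ discretization (Talagrand (1990); Dai et al. (2023)) gives $CD\log D$ with an absolute constant. Hayakawa et al. (2023a) determine the required number of points up to a factor of order $D$ in terms of the Tukey depth. Hayakawa et al. (2023b) use hypercontractivity to obtain bounds that are linear in $D$, at the price of a factor exponential in the degree. Positive rules on random nodes are also studied by Migliorati and Nobile (2022) and Neumayer et al. (2026). To our knowledge, neither the joint dependence on $d$ and $N$ nor the leading constant for fixed $d$ was known.

In this paper, $\tau$ denotes the first sample size at which the design carries a positive formula of degree $N$. For the uniform design we prove
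$$\tfrac14D\,(1+24^{-d}\log D)\le\mathbb E\tau\le CD\,(1+e^{-cd}\log D)\tag{1}$$
for all $d,N\ge1$, with absolute constants. Thus the logarithm is only felt at degrees that are doubly exponential in $d$. Below that range, a random design needs only a constant times the $D$ points that are necessary for linear-algebraic reasons. For fixed $d$ we find the limit in probability of $\tau/(N^d\log N)$, for every continuous positive design density.

The upper bound in eq. (1) comes from a general theorem. The logarithm in $\mathbb L^1$ discretization can be multiplied by a power of a third moment of the reproducing kernel, and on the sphere this moment is small when $d$ is large. A related exponential decay in $d$, that of Nikolskii constants, was found by Dai et al. (2021).

Several ideas in the proofs are borrowed. The passage from an $\mathbb L^1$ inequality to cubature weights is that of Mhaskar et al. (2001). Replacing a Gaussian field by a bounded odd function of it is in the spirit of $K$-convexity estimates (Pisier (1989)). The iterated use of the Poincaré inequality follows Adamczak and Wolff (2015). The obstruction by empty caps goes back to Yudin (1995) and Reimer (2000).

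Section 2 and Section 3 collect background on spherical polynomials and band-limited functions. Section 4 fixes the setting, Section 5 states the main results, and Section 6 applies them to needlet estimation. The proofs occupy Section 7–Section 10.

We use $\triangleq$ for definitions. In Section 4–Section 9, the letters $c,C$ denote positive absolute constants whose values may change. In Section 10, constants may depend on the fixed parameters but not on $N$.

## 2 Spherical polynomials and their properties

### 2.1 Reproducing kernel

Let $\omega_d$ be the area of $\mathbb S^d$ and $\mu$ the normalized surface measure. Norms on the sphere refer to $\mu$. Let $\mathscr P_N$ be the space of real spherical polynomials of degree at most $N$. Its dimension is $D=\binom{N+d}{d}+\binom{N+d-1}{d}$, so that
$$\binom{N+d}{d}\le D\le2\Big(\frac{e(N+d)}d\Big)^d.\tag{2}$$
Its reproducing kernel $K_N(x,y)$ depends only on $\theta=\operatorname{dist}(x,y)$ and equals $D$ on the diagonal. Summing the expansion of the Poisson kernel gives
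$$\sum_{N\ge0}K_N(x,y)z^N=(1+z)(1-2z\cos\theta+z^2)^{-(d+1)/2},\qquad|z|<1.\tag{3}$$
A cap of radius $\rho\le\pi/2$ has measure at most $\frac12\sin^d\rho$.

The heat semigroup of $\mathbb S^d$ is a contraction from $\mathbb L^2$ to $\mathbb L^3$ at time $(\log2)/(2d)$ (Mueller and Weissler (1982)). The eigenvalues of the Laplacian are $k(k+d-1)$, and hence
$$\|P\|_3\le2^N\|P\|_2,\qquad P\in\mathscr P_N,\quad N\le d.\tag{4}$$

### 2.2 Cubature formulas and needlets

We say that $x_1,\dots,x_n$ *carry a positive formula of degree $N$* if there are weights $w_i\ge0$ such that
$$\int P\,d\mu=\sum_{i\le n}w_iP(x_i)\qquad\text{for all }P\in\mathscr P_N.$$
In that case, every $P\in\mathscr P_N$ with negative integral is negative at one of the points.

The needlets $\psi_{j,\eta}$, $j\ge0$, together with the constant function (level $j=-1$), form a Parseval frame of $\mathbb L^2(\mu)$. At level $j\ge0$ they belong to $\mathscr P_{2^{j+1}}$ and are orthogonal to all polynomials of degree at most $2^{j-1}$. Their centers $\eta$ are the nodes of a positive formula of degree $2^{j+2}$ (Narcowich et al. (2006)).

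## 3 Band-limited functions and an extremal constant

Let $\mathcal B_r$ be the set of real continuous $f\in\mathbb L^1(\mathbb R^d)$ whose Fourier transform $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}du$ vanishes for $|\xi|\ge r$. Writing $|\cdot|$ for Lebesgue measure, we set
$$a_d\triangleq\inf\Big\{|\{f<0\}|:\ f\in\mathcal B_1,\ \int f<0\Big\}.$$
Periodic versions of this problem were studied by Babenko (1984) and Yudin (2004). The following bounds come from classical arguments.

**Proposition 3.1.** *Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. Then $a_d$ is positive and at most the volume of a ball of radius $2j_{d/2-1}$. Moreover,*
$$a_1=2\pi,\qquad 8\pi^2/\sqrt3\le a_2\le4\pi j_0^2.$$

*Proof.* Take $f(u)=(|u|^2-\rho^2)g(u)^2$, where $\hat g$ is real, even, smooth and supported in the ball of radius $1/2$. Then $\int f$ is a positive multiple of $\|\nabla\hat g\|_2^2-\rho^2\|\hat g\|_2^2$. This can be made negative when $\rho^2$ exceeds the first Dirichlet eigenvalue $4j_{d/2-1}^2$ of that ball, which gives the upper bounds.

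Let $\mathcal L$ be a lattice whose dual $\{\xi:\xi\cdot\mathcal L\subset2\pi\mathbb Z\}$ has no nonzero vector of length less than one. The periodization of $f\in\mathcal B_1$ over $\mathcal L$ is constant almost everywhere. If $\int f<0$, almost every coset of $\mathcal L$ therefore meets $\{f<0\}$, and $a_d$ is at least the covolume of $\mathcal L$. We take $2\pi\mathbb Z^d$ in general, and a hexagonal lattice when $d=2$. □

## 4 Setting and notations

The design points $T_1,T_2,\dots$ are independent, with law $\mu$ unless another density is specified. For $N\ge1$ we put
$$\tau\triangleq\min\{n:\ T_1,\dots,T_n\text{ carry a positive formula of degree }N\}.$$

Part of the argument applies on any probability space $(\Omega,\mu)$. We call a $D$-dimensional space $X$ of real measurable functions *balanced* if it has an orthonormal basis whose squares sum to $D$ at every point. We write $K$ for its reproducing kernel and $\Pi$ for the orthogonal projector on $X$. We also put $\kappa\triangleq K/D$ and $\kappa_x\triangleq\kappa(x,\cdot)$. Then $|\kappa|\le1$ and $D\|\kappa_x\|_2^2=1$, so that
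$$\delta\triangleq\sup_xD\int|\kappa_x|^3d\mu\in(0,1].$$
The space $\mathscr P_N$ is balanced.

**Lemma 4.1.** *If $X$ is balanced, then for all $Q\in X$ and all $x$,*
$$\int|\kappa_x|Q^2d\mu\le\delta^{1/3}\|Q\|_2^2,\qquad\|Q\|_\infty\le D\sqrt\delta\,\|Q\|_1.$$

*Proof.* We have $\|Q\|_3^3\le\|Q\|_\infty\|Q\|_2^2\le\sqrt D\|Q\|_2^3$ and $\|\kappa_x\|_3\le(\delta/D)^{1/3}$. Hölder's inequality gives the first bound. The second follows from $|Q(x)|\le D\|\kappa_x\|_3\|Q\|_1^{2/3}\|Q\|_\infty^{1/3}$. □

Besides symmetrization and contraction (Ledoux and Talagrand (1991)), we use four standard inequalities. We write $\|\cdot\|_{(q)}$ for the $\mathbb L^q$ norm of a random variable, with $q\ge2$.

**(I1)** If $A_i$ are independent positive semidefinite $D\times D$ matrices with $\|A_i\|\le R$ and $\sum\mathbb EA_i=I$, then $\mathbb P(\|\sum A_i\|\ge u)\le De^{(e-1-u)/R}$ (Tropp (2012)).

**(I2)** If $g$ is a standard Gaussian vector and $F$ is Lipschitz, then $\|F(g)-\mathbb EF(g)\|_{(q)}\le C\sqrt q\,\||\nabla F(g)|\|_{(q)}$ (Maurey and Pisier; see Adamczak and Wolff (2015)).

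**(I3)** If $\xi_i$ are independent centered vectors in a Hilbert space with $\|\xi_i\|\le R$, then $\|\,\|\sum\xi_i\|\,\|_{(q)}\le C(q\sum\mathbb E\|\xi_i\|^2)^{1/2}+CqR$ (Pinelis (1994)).

**(I4)** Let $\Delta=\sup_\varphi|n^{-1}\sum\varphi(T_i)-\int\varphi\,d\mu|$, over a separable class with $|\varphi|\le R$ and $\int\varphi^2d\mu\le v$. Then $\Delta\le2\mathbb E\Delta+C\sqrt{vs/n}+CRs/n$ with probability at least $1-e^{-s}$ (Talagrand's inequality; Bousquet (2002)).

## 5 Sample sizes for positive cubature on the sphere

Our first theorem covers all dimensions and degrees at once.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for the uniform design and all $d,N\ge1$.*

*a) Let $0<\varepsilon<1$ and $n\ge C\varepsilon^{-2}D(1+e^{-cd}\log D)$. With probability at least $1-1/D$, the points $T_1,\dots,T_n$ carry a positive formula of degree $N$ with $|nw_i-1|\le\varepsilon$ for all $i$, and*
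$$(1-\varepsilon)\|P\|_1\le\frac1n\sum_{i\le n}|P(T_i)|\le(1+\varepsilon)\|P\|_1\qquad\text{for all }P\in\mathscr P_N.\tag{5}$$

*b) The expectation of $\tau$ satisfies eq. (1).*

By eq. (2), $\log D\le d\log(2e(N+1))$. So $\mathbb E\tau/D$ stays between two absolute constants whenever $\log N\le e^{cd/2}$. It tends to infinity whenever $24^{-d}\log N\to\infty$. The transition is thus at $\log\log N$ of order $d$.

Part a) is derived from the following result.

**Theorem 5.2.** *Let $X$ be a balanced space of dimension $D\ge3$, let $0<\varepsilon<1$, and let*
$$n\ge C\varepsilon^{-2}D\,(1+\delta^{1/12}\log D),$$
*where $C$ is a large absolute constant. With probability at least $1-1/D$, eq. (5) holds for all $P\in X$, and there are weights with $|nw_i-1|\le\varepsilon$ such that $\sum w_iP(T_i)=\int P\,d\mu$ for all $P\in X$.*

**Remark 5.1.** Consider the real trigonometric polynomials whose frequencies lie in a symmetric set of $D$ lattice points. Let $\mathcal E$ be the number of solutions of $k_1+k_2=k_3+k_4$ in that set. Then $\delta^2\le D\int\kappa_x^4d\mu=\mathcal E/D^3$. Thus $O(D)$ random points discretize the $\mathbb L^1$ norm as soon as $\mathcal E\le D^3(\log D)^{-24}$.

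In fixed dimension the threshold is sharp, and the design need not be uniform.

**Theorem 5.3.** *Fix $d\ge1$. Let the $T_i$ have a continuous positive density $h$ with respect to $\mu$, and put*
$$\gamma_*\triangleq\frac{d\,\omega_d}{a_d\min h}.$$
*The following holds as $N\to\infty$.*

*a) If $\gamma<\gamma_*$, then $\mathbb P(\tau\le\gamma N^d\log N)\to0$.*

*b) If $\gamma>\gamma_*$, there is $A=A(d,h,\gamma)$ with the following property. For any sequence $n\ge\gamma N^d\log N$, with probability tending to one, $T_1,\dots,T_n$ carry a positive formula of degree $N$ with all weights at most $A/n$.*

For the uniform design, Proposition 3.1 gives $\gamma_*=1$ on the circle and $0.345<\gamma_*<0.552$ on $\mathbb S^2$.

We do not determine $a_d$ for $d\ge2$. The two exponential rates in eq. (1) do not match, and our value of $c$ is far too small for numerical use. By analogy with Wendel (1962), one may ask whether $\tau/D\to2$ in the range where $\mathbb E\tau/D$ is bounded and $d\to\infty$.

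## 6 Needlet estimation of $f$ with cubature weights

Suppose that we observe $Y_i=f(T_i)+\sigma V_i$ for $i\le n$. Here $f$ is continuous, $\sigma$ is known, and the $V_i$ are independent standard normal variables, independent of the design.

Suppose also that the design carries a positive formula of degree $2^{J+2}$, $J\ge0$, with weights at most $A/n$. Such weights are found by linear programming from the $T_i$ alone. Let $M$ be the number of needlets of level at most $J$, and set
$$\beta_{j,\eta}\triangleq\langle f,\psi_{j,\eta}\rangle,\qquad\hat\beta_{j,\eta}\triangleq\sum_iw_iY_i\psi_{j,\eta}(T_i),\qquad\varrho_{j,\eta}^2\triangleq\sum_iw_i^2\psi_{j,\eta}(T_i)^2.$$
Let $\tilde\beta_{j,\eta}$ be $\hat\beta_{j,\eta}$ soft-thresholded at the stochastic level $\sigma\varrho_{j,\eta}\sqrt{2\log M}$. We define $\tilde f\triangleq\sum_{j\le J}\sum_\eta\tilde\beta_{j,\eta}\psi_{j,\eta}$.

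**Corollary 6.1.** *Let $E\triangleq\min_{P\in\mathscr P_{2^J}}\|f-P\|_\infty$. Conditionally on such a design,*
$$\mathbb E\|\tilde f-f\|_2^2\le4\sum_{j\le J}\sum_\eta\min\Big(\beta_{j,\eta}^2,\ (1+2\log M)\frac{A\sigma^2}n\Big)+\frac{2A\sigma^2}n+25E^2.$$

*Proof.* Exactness gives $\varrho_{j,\eta}^2\le(A/n)\|\psi_{j,\eta}\|_2^2\le A/n$. Let $\bar\beta_{j,\eta}$ be the conditional mean of $\hat\beta_{j,\eta}$. The soft-thresholding bound of Donoho and Johnstone (1994) yields
$$\mathbb E(\tilde\beta_{j,\eta}-\bar\beta_{j,\eta})^2\le\frac{A\sigma^2}{nM}+\min\Big(\bar\beta_{j,\eta}^2,\ (1+2\log M)\frac{A\sigma^2}n\Big).$$

Let $P$ attain $E$ and put $H\triangleq\sum_iw_i(f-P)(T_i)K_{2^{J+1}}(\cdot,T_i)$. Then $\|H\|_2^2=\sum_iw_i(f-P)(T_i)H(T_i)\le E\|H\|_2$. For $j\le J$ we have $\bar\beta_{j,\eta}-\beta_{j,\eta}=\langle H-(f-P),\psi_{j,\eta}\rangle$. The squares of these differences therefore sum to at most $4E^2$. Likewise, $\sum_{j>J}\sum_\eta\beta_{j,\eta}^2\le E^2$.

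We conclude by using $\min(x^2,u)\le2\min(y^2,u)+2(x-y)^2$ and the fact that synthesis in a Parseval frame has norm at most one. □

The threshold involves neither $\|f\|_\infty$ nor the design density. Theorem 5.3 says exactly how far this construction goes. With $2^{Jd}\sim n/(C_0\log n)$, the weights exist with high probability, with $A$ bounded, if $C_0$ exceeds
$$\frac{4^d\omega_d}{a_d\min h}.$$
If $C_0$ is smaller, with high probability no positive formula of degree $2^{J+2}$ exists. For the uniform design on $\mathbb S^2$, this critical value lies between $2.76$ and $4.42$.

## 7 Proof of Theorems 5.1 and 5.2

We rely on two propositions, proved in Section 8 and Section 9.

**Proposition 7.1.** *Let $X$ be balanced with $D\ge3$. Put $p\triangleq2\log D$ and $t^2\triangleq\max(1,\delta^{1/12}p)$. Let $g_i$ be independent standard normal variables, independent of the design. If $n\ge Dt^2$, then*
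$$\mathbb E\sup_{P\in X,\ \|P\|_1\le1}\Big|\frac1n\sum_{i\le n}g_iP(T_i)\Big|\le Ct\sqrt{D/n}.$$

**Proposition 7.2.** *For $X=\mathscr P_N$ and all $d,N\ge1$, we have $\delta\le C(D^{-1/4}+e^{-cd})$.*

### 7.1 Upper bounds

Let $\Delta_1$ and $\Delta_2$ be the suprema, over $P\in X$ with $\|P\|_1\le1$, of
$$\Big|\frac1n\sum P(T_i)-\int P\,d\mu\Big|\qquad\text{and}\qquad\Big|\frac1n\sum|P(T_i)|-\|P\|_1\Big|.$$
Symmetrization, contraction and Proposition 7.1 bound both expectations by $Ct\sqrt{D/n}$.

By Lemma 4.1, (I4) applies with $R=v=D\sqrt\delta$. Take $s=p$ and note that $\sqrt\delta\,p\le t^2$. With probability at least $1-2D^{-2}$, we obtain
$$\max(\Delta_1,\Delta_2)\le Ct\sqrt{D/n}\le\varepsilon/2,$$
provided the constant in Theorem 5.2 is large enough.

On this event eq. (5) holds, and
$$\Big|\int P\,d\mu-\frac1n\sum P(T_i)\Big|\le\frac\varepsilon n\sum|P(T_i)|,\qquad P\in X.$$
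By the Hahn–Banach theorem, the functional on the left equals $n^{-1}\sum\theta_iP(T_i)$ for some $|\theta_i|\le\varepsilon$. The weights $w_i=(1+\theta_i)/n$ prove Theorem 5.2.

Proposition 7.2 gives $\delta^{1/12}\log D\le C(1+e^{-cd}\log D)$, and Theorem 5.1 a) follows. Take $\varepsilon=1/2$ and cut the sample into blocks of the corresponding size. Each block carries a formula with probability at least $2/3$, independently of the others. This gives the upper bound in eq. (1).

### 7.2 Lower bound

We first show that $\tau\ge D$ almost surely. If $k+1<D$, some nonzero $P\in\mathscr P_N$ has zero integral and vanishes at $T_1,\dots,T_k$. Almost surely it does not vanish at $T_{k+1}$. By induction, the integral and the evaluations at $T_1,\dots,T_{D-1}$ are linearly independent, which proves the claim.

If $N<100d$, eq. (2) gives $\log D\le7d\le24^d$, and we are done. Assume therefore that $N\ge100d$.

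Let $k\triangleq\lfloor(N+1)/2\rfloor$ and $\lambda\triangleq k(k+d-1)$. Let $L$ be the Legendre polynomial of degree $k$ for $\mathbb S^d$, with $L(1)=1$ and zeros $s_1>\dots>s_k$. The equation $(1-s^2)L''-d\,sL'+\lambda L=0$ gives $L'(1)=\lambda/d$ and $L''(1)=\lambda(\lambda-d)/(d(d+2))$. Hence
$$\sum_j\frac1{1-s_j}=\frac\lambda d,\qquad\sum_j\frac1{(1-s_j)^2}=L'(1)^2-L''(1)\ge\frac{2\lambda^2}{d^2(d+2)}.$$
Dividing, we get $1-s_1\le d(d+2)/(2\lambda)\le6d^2/N^2$. In particular, $\cos\rho<s_1$ for $\rho\triangleq4d/N$.

Put $q(s)\triangleq L(s)/(s-s_1)$. For $y\in\mathbb S^d$, the polynomial $x\mapsto(\cos\rho-x\cdot y)\,q(x\cdot y)^2$ has degree at most $N$. By orthogonality, its integral equals $(\cos\rho-s_1)\int q(x\cdot y)^2d\mu(x)<0$. Thus a positive formula has a node in every open cap of radius $\rho$.

A maximal $2\rho$-separated set provides at least $(N/8d)^d$ disjoint caps of this radius. Their common measure is at most $(4d/N)^d$. The coupon collector formula gives
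$$\mathbb E\tau\ge(N/4d)^d\,d\log(N/8d)\ge\tfrac13\,24^{-d}D\log D.$$
Here we used $D\le(6N/d)^d$ and $\log(6N/d)\le3\log(N/8d)$. Together with $\tau\ge D$, this proves the lower bound in eq. (1). □

## 8 Proof of Proposition 7.1

Put $b\triangleq\delta^{-1/24}\ge1$. The assumptions give
$$\sqrt p\le bt,\qquad pD/n\le b^2.\tag{6}$$

### 8.1 Flattening the Gaussian field

For $v\in\mathbb R^n$, let $G_v\triangleq\sqrt{D/n}\sum_iv_i\kappa_{T_i}$, and write $G\triangleq G_g$. Since $n^{-1}\sum g_iP(T_i)=\sqrt{D/n}\,\langle G,P\rangle$, we must bound $\langle G,P\rangle$. Set
$$\alpha\triangleq e^{-1/(2t^2)},\qquad W\triangleq\Pi\big(t\sin(G/t)\big)-\alpha G.$$
For $P\in X$ we have $\alpha\langle G,P\rangle=\langle t\sin(G/t),P\rangle-\langle W,P\rangle$.

If $\|P\|_1\le1$, then $\|P\|_\infty\le D$, and so $\|P\|_{p/(p-1)}\le D^{1/p}=\sqrt e$. Therefore
$$\sup_{\|P\|_1\le1}|\langle G,P\rangle|\le\sqrt e\,\big(t+\sqrt e\,\|W\|_p\big).$$
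By Jensen's inequality and Fubini's theorem, it is enough to show that
$$\|W(x)\|_{(p)}\le Ct\qquad\text{for every }x.\tag{7}$$

### 8.2 Integration over the Gaussian variables

Fix $x$ and the design, and write $\mathbb E_g$ for the expectation over $g$. Define the operator $S$ on $X$ by $\langle SP,Q\rangle=n^{-1}\sum P(T_i)Q(T_i)$, and let $\Lambda\triangleq\max(1,\|S\|)$. By duality,
$$\|G_v\|_2\le|v|\sqrt{\Lambda/D}.\tag{8}$$
The covariance of $G$ is $\Gamma(y,z)=(D/n)\sum_i\kappa(y,T_i)\kappa(z,T_i)=(S\kappa_y)(z)$. Hence
$$\Gamma(y,\cdot)\in X,\qquad\|\Gamma(y,\cdot)\|_2^2\le\Lambda^2/D.\tag{9}$$

The function $F(g)\triangleq W(x)$ is odd, so it has mean zero. Differentiation gives
$$\partial_iF=\sqrt{D/n}\;u(T_i),\qquad u\triangleq\Pi\big[\kappa_x\,(\cos(G/t)-\alpha)\big].$$
Thus $|\nabla F|\le\sqrt\Lambda\,U$, where $U\triangleq\sqrt D\,\|u\|_2$. We now bound the Lipschitz constant and the second moment of $U$.

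**Lipschitz constant.** If $g$ moves by $v$, then $u$ moves in $\mathbb L^2$ by at most $\|\kappa_xG_v\|_2/t$. Since $\kappa_x^2\le|\kappa_x|$, Lemma 4.1 and eq. (8) show that $U$ is Lipschitz with constant $\sqrt\Lambda\,\delta^{1/6}/t$.

**Mean of $u$.** We have $\mathbb E_g\cos(G(y)/t)=e^{-\Gamma(y,y)/(2t^2)}$. Therefore
$$D\|\mathbb E_gu\|_2^2\le Z^2/t^4,\qquad Z^2\triangleq D\int\kappa_x(y)^2\,(\Gamma(y,y)-1)^2\,d\mu(y).$$

**Variance of $u$.** Let $A,B$ be centered and jointly Gaussian, with covariance $r$. Since $|r|\le(\mathbb EA^2+\mathbb EB^2)/2$,
$$0\le\operatorname{Cov}(\cos A,\cos B)=e^{-(\mathbb EA^2+\mathbb EB^2)/2}(\cosh r-1)\le r^2.$$
We combine this with $2|\kappa_x(y)\kappa_x(z)|\le\kappa_x(y)^2+\kappa_x(z)^2$ and obtain
$$\begin{aligned}D\,\mathbb E_g\|u-\mathbb E_gu\|_2^2&\le\frac D{t^4}\iint|\kappa_x(y)\kappa_x(z)K(y,z)|\,\Gamma(y,z)^2\,d\mu(y)\,d\mu(z)\\&\le\frac1{t^4}\sup_yD\int|\kappa_y|\,\Gamma(y,\cdot)^2d\mu\ \le\ \frac{\delta^{1/3}\Lambda^2}{t^4}.\end{aligned}$$
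The last step uses Lemma 4.1 and eq. (9).

We apply (I2) first to $F$ and then to $U$. This gives
$$(\mathbb E_g|F|^p)^{1/p}\le C\sqrt{p\Lambda}\,\Big\{\frac Z{t^2}+\frac{\Lambda\delta^{1/6}}{t^2}+\frac{\sqrt{p\Lambda}\,\delta^{1/6}}t\Big\}.$$
By eq. (6) and $t\ge1$, it follows that
$$(\mathbb E_g|F|^p)^{1/p}\le Ct\,\big\{b\sqrt\Lambda\,Z+b\Lambda^{3/2}\delta^{1/6}+b^2\Lambda\delta^{1/6}\big\}.\tag{10}$$

### 8.3 Integration over the design

The operator $S$ is a sum of independent rank-one operators of norm $D/n$, and $\mathbb ES=I$. By (I1) and eq. (6),
$$\|\Lambda\|_{(2p)}\le C(1+pD/n)\le Cb^2.$$

Next, $Z$ is the norm of $\sum_i(\xi_i-\mathbb E\xi_i)$ in the Hilbert space $\mathbb L^2(D\kappa_x^2\,d\mu)$, where $\xi_i\triangleq(D/n)\kappa_{T_i}^2$. Hölder's inequality gives
$$\|\xi_i\|^2\le(D/n)^2\,D\int|\kappa_x|\kappa_{T_i}^2\,d\mu\le(D/n)^2\delta.$$
Fubini's theorem gives
$$\sum_i\mathbb E\|\xi_i\|^2\le\frac{D^2}n\sup_y\int\kappa_y^4\,d\mu\le\frac{\delta D}n.$$
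By (I3) and eq. (6), we get $\|Z\|_{(2p)}\le Cb^2\sqrt\delta$.

We insert these bounds in eq. (10) and use the Cauchy–Schwarz inequality. This yields $\|W(x)\|_{(p)}\le Ct\,b^4\delta^{1/6}=Ct$, which is eq. (7). □

## 9 Proof of Proposition 7.2

Since $\delta\le1$, we may assume that $d\ge3$.

**Case $N\le d/8^4$.** By eq. (4), $\delta=D^{-2}\|K_N(x,\cdot)\|_3^3\le8^ND^{-1/2}$. Moreover $D\ge(d/N)^N\ge8^{4N}$. Hence $\delta\le D^{-1/4}$.

**Case $N>d/8^4$.** Put $\nu\triangleq(d+1)/2\ge2$ and $r\triangleq N/(N+d)$, and let $m(\varphi)\triangleq|1-re^{i\varphi}|$. Cauchy's formula applied to eq. (3) gives
$$|K_N(x,y)|\le2r^{-N}\int_0^{2\pi}m(\varphi+\theta)^{-\nu}\,m(\varphi-\theta)^{-\nu}\,\frac{d\varphi}{2\pi}.$$

For each $\varphi$, one of the angles $\varphi\pm\theta$ is at distance at least $\min(\theta,\pi-\theta)$ from $2\pi\mathbb Z$. At that angle,
$$m^2\ge(1-r)^2+r\sin^2\theta=(1-r)^2(1+v),\qquad v\triangleq\frac{N(N+d)\sin^2\theta}{d^2}.$$
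For the other factor we use
$$\int_0^{2\pi}m^{-\nu}\,\frac{d\varphi}{2\pi}\le\frac{(1-r)^{2-\nu}}{1-r^2}\le(1-r)^{1-\nu}.$$
Thus $|K_N(x,y)|\le4r^{-N}(1-r)^{-d}(1+v)^{-\nu/2}$. Stirling's formula gives $\binom{N+d}dr^N(1-r)^d\ge1/(3\sqrt d)$. With eq. (2), we obtain
$$|\kappa(x,y)|\le12\sqrt d\,(1+v)^{-(d+1)/4}.$$

Let $B$ be the set of $y$ such that $\sin\theta\le d/(2e(N+d))$. It is a union of two caps, and eq. (2) gives $D\mu(B)\le2^{1-d}$. Outside $B$ we have $v\ge N/(4e^2(N+d))\ge c$. Since $D\|\kappa_x\|_2^2=1$, we conclude that
$$\delta\le D\mu(B)+\sup_{y\notin B}|\kappa(x,y)|\le Ce^{-cd}.\qquad\square$$

## 10 Proof of Theorem 5.3

### 10.1 Two lemmas on the extremal problem

**Lemma 10.1.** *For $a>a_d$, there are $r<1$ and $f\in\mathcal B_r$ such that $\int f<0$ and $\{f<0\}$ is bounded, with measure less than $a$.*

*Proof.* Take $f_0\in\mathcal B_1$ with $\int f_0<0$ and $|\{f_0<0\}|<a$. Let $\varphi\in\mathcal B_1$ be a nonnegative Schwartz function with $\varphi(0)=1$. The function $g\triangleq\varphi*(1+|\cdot|)^{-d-1}$ lies in $\mathcal B_1$ and is at least $c(1+|u|)^{-d-1}$.

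For small $\varepsilon$, and then small $\varepsilon'$, the function $f_1\triangleq f_0\,\varphi(\varepsilon\,\cdot)+\varepsilon'g$ lies in $\mathcal B_{1+\varepsilon}$ and has negative integral. It is positive outside a ball, and it is negative only where $f_0$ is. We take $f\triangleq f_1(\cdot/(1+2\varepsilon))$. □

**Lemma 10.2.** *For $0<a<a_d$, there are $r>1$ and $\zeta>0$ such that every $f\in\mathcal B_r$ with $\|f\|_1=1$ and $\int f\le\zeta$ satisfies $|\{f<0\}|>a$.*

*Proof.* Otherwise there are $f_k\in\mathcal B_{1+1/k}$, $k\ge2$, with $\|f_k\|_1=1$, $\int f_k\le1/k$ and $|\{f_k<0\}|\le a$. The negative part of $f_k$ has integral at least $1/4$. After a translation, we may therefore assume that $f_k(0)\le-1/(4a)$.

The $f_k$ are uniformly bounded and of uniformly bounded exponential type. A subsequence thus converges locally uniformly to a nonzero real-analytic function, whose zero set has measure zero.

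By Lemma 10.1, there is $\psi\in\mathcal B_1$ with $\int\psi=-2$ and $\psi\ge0$ outside a ball $B$. The function $f_k+\psi/k$ has negative integral. It is negative only on
$$\{f_k<0\}\cup\{u\in B:\ |f_k(u)|\le\|\psi\|_\infty/k\}.$$
The measure of the second set tends to zero along the subsequence. After rescaling we get $(1+1/k)^{-d}a_d\le a+o(1)$, a contradiction. □

### 10.2 Below the threshold

Let $\gamma<\gamma_*$. Choose $a>a_d$ and $h_1>\min h$ such that $\gamma h_1a/\omega_d<d$. Take $f$ and $r$ from Lemma 10.1, and fix $r'\in(r,1)$. We write points of the sphere as $x=(x',x_{d+1})$.

The Chebyshev expansion of $s\mapsto e^{i\lambda s}$ on $[-1,1]$, truncated at degree $r'N$, has error $O(e^{-cN})$ uniformly in $|\lambda|\le rN$. Fourier inversion therefore gives a real polynomial $F_N$ of degree at most $r'N$ such that $|F_N(x)-f(Nx')|\le Ce^{-cN}$ on the sphere. Put
$$P_N(x)\triangleq F_N(x)\Big(\frac{1+x_{d+1}}2\Big)^{\lfloor(1-r')N\rfloor}+e^{-\sqrt N}\ \in\mathscr P_N.$$

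For large $N$, this polynomial is negative only on $E_N\triangleq\{x:\ x_{d+1}>0,\ f(Nx')<0\}$. This set lies in a cap of radius $C/N$, and $\mu(E_N)\le a/(\omega_dN^d)$.

The middle factor in $P_N$ tends to one when $Nx'$ is bounded and $x_{d+1}>0$. It is exponentially small outside any fixed cap around the north pole. By dominated convergence, $\omega_dN^d\int P_N\,d\mu\to\int f<0$. Hence a positive formula has a node in every rotated copy of $E_N$.

A fixed cap on which $h\le h_1$ contains at least $cN^d$ disjoint copies of $E_N$. Each has probability at most $m\triangleq h_1a/(\omega_dN^d)$. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). So for $n\le\gamma N^d\log N$,
$$\mathbb P(\tau\le n)\le\exp\big(-cN^d(1-m)^n\big)\le\exp\big(-N^{d-\gamma h_1a/\omega_d+o(1)}\big)\to0.$$

### 10.3 Above the threshold

Let $\mathcal Z_N$ be a maximal $1/N$-separated subset of the sphere, so that $\#\mathcal Z_N\le CN^d$. For $z\in\mathcal Z_N$, identify the tangent space at $z$ with $\mathbb R^d$ and put $e_z(u)\triangleq\exp_z(u/N)$.

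Given $a$, let $\mathcal U_k$ be the family of unions of closed dyadic cubes of side $2^{-k}$ that lie in $[-k,k]^d$ and have total volume at least $a$. These families are finite and increase with $k$. The next lemma reduces the problem to them.

**Lemma 10.3.** *Let $0<a<a_d$ and $\vartheta>0$. There is an integer $k$ with the following property. Suppose that $N\ge k$ and that each set $e_z(U)$, with $z\in\mathcal Z_N$ and $U\in\mathcal U_k$, contains at least $\vartheta n/N^d$ of the points $x_1,\dots,x_n$. Then these points carry a positive formula of degree $N$ with weights at most $k/n$.*

*Proof.* Suppose that every $k$ has a counterexample, with $N=N_k\ge k$. The functionals $\sum w_i\delta_{x_i}$ with $0\le w_i\le k/n$ form a compact convex set. Separating the integral from this set gives $P\in\mathscr P_N$ such that
$$\int P\,d\mu+\frac kn\sum_iP(x_i)_-<0,\tag{11}$$
where $s_-\triangleq\max(-s,0)$. Take $r$ and $\zeta$ from Lemma 10.2.

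**Localization.** For large $N$, let $m\triangleq\lfloor(r-1)N/(d+1)\rfloor$. Let $\mathcal J(x,y)$ be the multiple of $\{\sin(m\theta/2)/\sin(\theta/2)\}^{2d+2}$ with integral one in each variable, where $\theta=\operatorname{dist}(x,y)$. This Jackson kernel is nonnegative and has degree at most $(r-1)N$. It satisfies $\int N\theta\,\mathcal J(x,y)\,d\mu(y)\le M_0$, with $M_0$ independent of $N$.

Put $Q_y\triangleq P\,\mathcal J(\cdot,y)$ and consider
$$\int Q_y\,d\mu+\frac kn\sum_iQ_y(x_i)_-+\frac\zeta{M_0}\int|Q_y|\,N\operatorname{dist}(\cdot,y)\,d\mu-\zeta\|Q_y\|_1.$$
By eq. (11), the average of this expression over $y$ is negative. Choose $y$ at which it is negative. Let $Q$ be the positive multiple of $Q_y$ with $\omega_dN^d\|Q\|_1=1$. Since $\int Q\,d\mu\ge-\|Q\|_1$, we obtain
$$\omega_dN^d\!\int Q\,d\mu\le\zeta,\qquad\omega_dN^d\!\int|Q|\,N\operatorname{dist}(\cdot,y)\,d\mu\le C,\qquad\frac kn\sum_iQ(x_i)_-\le\frac{1+\zeta}{\omega_dN^d}.\tag{12}$$

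**Passage to the limit.** Choose $z\in\mathcal Z_N$ within $1/N$ of $y$, and set $f_k\triangleq Q\circ e_z$. The polynomial $Q$ has degree at most $rN$, so $\|Q\|_\infty\le CN^d\|Q\|_1\le C$. By Bernstein's inequality on great circles, the $f_k$ are equicontinuous.

Pass to a subsequence that converges locally uniformly to some $f$. The second bound in eq. (12) prevents any loss of mass at infinity. Thus $\|f\|_1=1$ and $\int f\le\zeta$.

The image under $e_z$ of a fixed line segment is within $o(1/N)$ of an arc of a great circle, run at speed $1/N$. On that circle, $Q$ is a bounded trigonometric polynomial of degree at most $rN$. Hence the restriction of $f$ to each line is bounded and of exponential type at most $r$. It follows that $\hat f$ is supported in the slab $\{|\xi\cdot v|\le r\}$ for every unit vector $v$. So $f\in\mathcal B_r$.

**Conclusion.** By Lemma 10.2, the open set $\{f<0\}$ has measure greater than $a$. It therefore contains some $U\in\mathcal U_{k_0}$. There is $c_0>0$ such that $Q\le-c_0$ on $e_z(U)$ for all large $k$ in the subsequence. Since $U\in\mathcal U_k$, the hypothesis gives
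$$\frac kn\sum_iQ(x_i)_-\ge\frac{k\vartheta c_0}{N^d}.$$
This contradicts the last bound in eq. (12) as $k\to\infty$. □

Now let $\gamma>\gamma_*$. Choose $a<a_d$ and $\varepsilon\in(0,1)$ such that $(1-\varepsilon)\gamma a\min h/\omega_d>d$. By Chernoff's bound, there is $\vartheta'=\vartheta'(\varepsilon)>0$ such that a binomial variable with mean $\lambda$ is at most $\vartheta'\lambda$ with probability at most $e^{-(1-\varepsilon)\lambda}$. Put $\vartheta\triangleq\vartheta'a\min h/(2\omega_d)$, and take $k$ from Lemma 10.3.

Each set $e_z(U)$ has probability at least $(1-o(1))\,a\min h/(\omega_dN^d)$, uniformly in $z\in\mathcal Z_N$ and $U\in\mathcal U_k$. For $n\ge\gamma N^d\log N$, the hypothesis of Lemma 10.3 thus fails with probability at most
$$C\,\#\mathcal U_k\,N^{d-(1-\varepsilon)\gamma a\min h/\omega_d+o(1)}\to0.$$
This proves part b), with $A=k$. □
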